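\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\RR}{{\bf R}}
\newcommand{\ZZ}{{\bf Z}}
\newcommand{\one}{{\bf 1}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{Decreasing Minimization on Jump Systems:\\
The Level Graph and Its Continuous Counterpart}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On an M-convex set, all symmetric convex measures of fairness have a common optimum, and Frank and Murota showed that it is a rounding of the continuous optimum. Both facts break down on the constant-sum slices of a jump system, such as the degree sequences of the $k$-edge subgraphs of a graph. We determine what replaces them for every finite constant-parity jump system $J$. We construct a canonical multigraph, the level graph of $J$, whose shifted subgraphs correspond bijectively to the sorted majorization-minimal elements of $J$. This yields a Helly-type theorem and a good characterization of when $J$ has an element majorized by a prescribed vector. The level graph is obtained by rounding up a measure attached to the convex hull of $J$, with an explicit parity correction along the diagonal. We also extend the proximity and convex combination theorems for the minimum norm point. Finally, we give algorithms for majorization constraints, for cheapest elements of any majorization-minimal type, and for ordered objectives such as the Gini index.
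\end{abstract}

{\bf Keywords}: Jump system, M-convex set, Decreasing minimization, Majorization, Graph factor, Proximity.

{\bf Mathematics Subject Classification}: 90C27, 05C70, 52B40

\section{Introduction}

The {\bf type} of a vector is the list of its components in decreasing order. A member of a set of vectors is {\bf decreasingly minimal} (dec-min) if its type is lexicographically smallest. It is {\bf increasingly maximal} (inc-max) if its reversed type is lexicographically largest. We say that $x$ is {\bf majorized} by $y$, written $x\preceq y$, if the two vectors have the same sum and no initial sum of the type of $x$ exceeds the corresponding sum for $y$. We call a member $x$ of a set {\bf fair} if every member majorized by $x$ has the same type as $x$. On a finite set, every symmetric convex function has a fair minimizer.

The theory of decreasing minimization on base-polyhedra rests on there being only one fair type. The continuous case goes back to Fujishige \cite{Fuj}. The discrete case, that of M-convex sets, was developed by Frank and Murota \cite{FMa,FMb}; see also Tamir \cite{Tam}. In \cite{FM}, Frank and Murota connected the two cases. They proved that the essential values of the discrete problem are the rounded-up critical values of the continuous one, that each discrete optimum is a rounding of the continuous optimum, and that the latter is a convex combination of discrete optima.

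Constant-parity jump systems \cite{BC,Lov} extend M-convex sets in the way that general matching extends bipartite matching. The standard example is the set of degree sequences of the subgraphs of a graph. Ando \cite{Ando} showed that a finite jump system has a least weakly submajorized element, but for a graph this is just the empty subgraph. The substantial question arises when the component sum, that is, the number of edges, is prescribed. Apollonio and Seb\H{o} \cite{AS} minimized a given separable convex function of the degrees under this constraint, and Murota \cite{Mur} extended their approach to constant-parity jump systems. Here different measures of fairness conflict. In the disjoint union of a triangle and a three-edge star, the five-edge subgraphs have the degree types
\begin{equation}\label{twotypes}
(2,2,2,2,1,1,0)\qquad\text{and}\qquad(3,2,1,1,1,1,1).
\end{equation}
The first is dec-min, the second is inc-max, and neither is majorized by the other.

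Our aim is to describe all fair elements of a finite constant-parity jump system $J$ and to relate them to the continuous problem on $\conv J$. The main result (Theorems \ref{main} and \ref{sym}) attaches to $J$ a multigraph whose vertices are the integer levels. The fair types correspond bijectively to its shifted subgraphs, and so form a distributive lattice. There may be exponentially many of them. Nevertheless, this one graph gives the optimum of $\sum_s\varphi(x(s))$ for every convex $\varphi$ and every prescribed sum: one takes its lightest edges.

The same analysis gives a Helly-type theorem (Theorem \ref{helly}). If $\ell_1$-balls are centered on a chain of integer points and every two of them share a point of $J$, then all of them do. We deduce an exact account of the gap between the discrete and continuous cases (Theorem \ref{crit}). For an integral vector $\mu$ of the right parity, $J$ has an element majorized by $\mu$ if and only if $\conv J$ has one and
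\[
\min_{x\in J}\|x-t\one\|_1\le\|\mu-t\one\|_1
\quad\text{for each value $t$ repeated in $\mu$.}
\]
This can be tested in polynomial time with a membership oracle. The integral vectors majorized by $\mu$ form an M-convex set. By contrast, intersecting $J$ with an arbitrary M-convex set includes matroid parity, which needs exponentially many oracle calls \cite{JK}. Theorems \ref{round} and \ref{prox} give counterparts of the three results of \cite{FM} quoted above.

Our tools are Geelen's exchange property and two results of Lov\'asz \cite{Lov} on distances to boxes. The level graph is defined by second differences, as are persistence diagrams \cite{CEH} and rank profile matrices \cite{DPS}. The use of minimal solutions of two-variable inequalities is borrowed from tight spans \cite{Dre}. The role of shifted subgraphs parallels that of threshold sequences among graphic sequences \cite{RG}. To our knowledge, neither the structure theorem nor the majorization criterion was known.

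Section \ref{prelim} collects the background. Section \ref{level} constructs the level graph and proves the structure theorem. Section \ref{relation} compares the discrete and continuous cases, and Section \ref{algo} gives the algorithms.

\paragraph{Notation}
The ground-set $S$ has $n$ elements, and $\widetilde x(X)=\sum_{s\in X}x(s)$. A {\bf step} is a signed unit vector $\pm\chi_s$. It leads from $x$ toward $y$ if adding it to $x$ decreases $\|x-y\|_1$. All distances, denoted by $\dist$, are $\ell_1$-distances. Boxes have integral bounds.

\section{Jump systems and boxes}\label{prelim}

\subsection{Underlying set}

A non-empty set $J\subseteq\ZZ^S$ is a {\bf jump system} if, for all $x,y\in J$ and every step $\sigma$ from $x$ toward $y$, either $x+\sigma\in J$ or $x+\sigma+\tau\in J$ for some step $\tau$ from $x+\sigma$ toward $y$. It has {\bf constant parity} if all sums $\widetilde x(S)$ are congruent modulo 2. The M-convex sets are the jump systems of constant sum. Throughout, $J$ is a finite constant-parity jump system and $P=\conv J$.

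By a theorem of Geelen (see \cite[Lemma 2.1]{Mur}), for any $x,y,\sigma$ as above there is a step $\tau$ from $x+\sigma$ toward $y$ with
\begin{equation}\label{exc}
x':=x+\sigma+\tau\in J,\qquad y':=y-\sigma-\tau\in J .
\end{equation}
Both new points lie in the box spanned by $x$ and $y$. Hence
\begin{equation}\label{excineq}
f(x')+f(y')\le f(x)+f(y)\qquad\text{for every separable convex $f$.}
\end{equation}
It follows that the minimizers of such an $f$ on $J$ again form a constant-parity jump system. The class is also closed under translation, sign changes of coordinates, non-empty intersection with a box, and Minkowski sum \cite{BC}.

\subsection{Nearest points to boxes}

The next three propositions are known. We include short proofs for the constant-parity case.

\begin{proposition}[\cite{AFN}]\label{local}
If $x\in J$ does not minimize a separable convex function $f$ on $J$, then $f(x+\sigma+\tau)<f(x)$ for some steps $\sigma,\tau$ with $x+\sigma+\tau\in J$.
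\end{proposition}
\begin{proof}
Choose $y\in J$ with $f(y)<f(x)$ as close to $x$ as possible, and apply \eqref{exc}. Then $f(y')\ge f(x)$, so \eqref{excineq} gives $f(x')\le f(y)$.
\end{proof}

\begin{proposition}[\cite{Lov}]\label{nested}
For boxes $T_1\subseteq\dots\subseteq T_q$, some element of $J$ is nearest to all of them simultaneously.
\end{proposition}
\begin{proof}
Let $x\in J$ minimize $\sum_h\dist(x,T_h)$, and suppose that it is not nearest to $T_i$. By Proposition \ref{local}, two steps lead to a point of $J$ closer to $T_i$. One of them decreases the distance to $T_i$, and the other does not increase it. The former also decreases the distance to every smaller box, and neither increases the distance to a larger box. So the move increases none of the distances, which contradicts the choice of $x$.
\end{proof}

For disjoint $X,Y\subseteq S$ put $\rho(Y,X)=\max\{\widetilde x(Y)-\widetilde x(X):x\in J\}$. For $a\le b$, every real vector $x$ satisfies
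\begin{equation}\label{weak}
\dist(x,[a,b]^S)\ge a|Y|-b|X|-\bigl(\widetilde x(Y)-\widetilde x(X)\bigr).
\end{equation}

\begin{proposition}[\cite{Lov}]\label{fat}
For integers $a<b$ there are disjoint $X,Y\subseteq S$ with
\[
\dist(J,[a,b]^S)=\dist(P,[a,b]^S)=a|Y|-b|X|-\rho(Y,X).
\]
\end{proposition}
\begin{proof}
Let $x\in J$ be nearest to $T=[a,b]^S$. Let $\Sigma_0$ be the set of steps that bring $x$ closer to $T$. Let $\Sigma\supseteq\Sigma_0$ be the set of steps $\pi$ such that $x+\sigma-\pi\in J$ for some $\sigma\in\Sigma_0$. Here $\pi=-\sigma$ is impossible, since $a<b$ makes $x+2\sigma$ closer to $T$ than $x$. In every other case the step $-\pi$ must take $x$ farther from $T$. Hence $x\le a$ on $Y=\{s:\chi_s\in\Sigma\}$ and $x\ge b$ on $X=\{s:-\chi_s\in\Sigma\}$, while $a\le x\le b$ elsewhere. Thus $X$ and $Y$ are disjoint, and $x$ attains equality in \eqref{weak}.

It remains to show that $x$ attains $\rho(Y,X)$. By Proposition \ref{local}, it suffices to prove that $\pi\in\Sigma$ and $x+\pi+\tau\in J$ imply $-\tau\in\Sigma$. For $\pi\in\Sigma_0$ this is the definition. Otherwise take $\sigma\in\Sigma_0$ with $y=x+\sigma-\pi\in J$. The point $x+\sigma+\pi$ is closer to $T$ than $x$, so it is not in $J$, and $\tau\ne\sigma$. If $\tau\in\{-\sigma,-\pi\}$, we are done. If not, apply \eqref{exc} to $x+\pi+\tau$, $y$ and the step $\sigma$. It gives $x+\sigma+\tau\in J$ or $x+\sigma+\pi\in J$. The first alternative must hold, so $-\tau\in\Sigma$.
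\end{proof}

\section{Level graph and fair elements}\label{level}

\subsection{Definition of the level graph}

Recall that $x\preceq y$ if and only if $\|x-t\one\|_1\le\|y-t\one\|_1$ for all real $t$ \cite{MOA}. For integral vectors in $[0,N]^S$, the values $t=0,1,\dots,N$ suffice. It costs nothing to replace the points $t\one$ by an arbitrary chain of integral {\bf centers} $v_0\le v_1\le\dots\le v_N$. Put
\[
d_x(t)=\|x-v_t\|_1\qquad(t=0,\dots,N).
\]
Call $x\in J$ {\bf fair} if no $y\in J$ has $d_y\le d_x$ and $d_y\ne d_x$. In the {\bf symmetric case}, where $J\subseteq[0,N]^S$ and $v_t=t\one$, this agrees with the definition in the Introduction.

A pair $(s,h)\in S\times\ZZ$ has {\bf level} $t$ if $v_{t-1}(s)<h\le v_t(s)$. Let $c_x(t)$ count the pairs of level $t$ with $h\le x(s)$. Then
\begin{equation}\label{profile}
2c_x(t)=\|v_t-v_{t-1}\|_1+d_x(t-1)-d_x(t)\qquad(t=1,\dots,N).
\end{equation}
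A step changes at most one entry of $c_x$, and by one. In the symmetric case $c_x(t)=|\{s:x(s)\ge t\}|$, so $c_x$ encodes the type of $x$.

For $0\le a,b\le N$ and $1\le i,j\le N$, define
\begin{align}
\Gamma(a,b)&=\min\{d_x(a)+d_x(b):x\in J\},\\
2M(i,j)&=\Gamma(i-1,j)+\Gamma(i,j-1)-\Gamma(i,j)-\Gamma(i-1,j-1).\label{Mdef}
\end{align}
For $a\le b$ we have
\begin{equation}\label{boxdist}
d_x(a)+d_x(b)=\|v_b-v_a\|_1+2\dist(x,[v_a,v_b]).
\end{equation}
So, by Proposition \ref{nested}, for any nested family of intervals $[a,b]$ a single element of $J$ attains all the values $\Gamma(a,b)$. In particular, we may fix $x^0\in J$ attaining $\Gamma(0,b)$ for all $b$. Write $d^0=d_{x^0}$ and $c^0=c_{x^0}$.

\begin{proposition}\label{Mgraph}
$M$ is a symmetric non-negative integer matrix with even diagonal.
\end{proposition}
\begin{proof}
For $i<j$, take $x$ attaining both $\Gamma(i-1,j)$ and $\Gamma(i,j-1)$. Regrouping the four distances gives $M(i,j)\ge0$. On the diagonal,
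\[
M(i,i)=\Gamma(i-1,i)-\dist(J,v_{i-1})-\dist(J,v_i)\ge0 .
\]
Integrality and evenness follow from $d_x(t)\equiv d^0(t)\pmod 2$ for $x\in J$.
\end{proof}

The {\bf level graph} of $J$ is the multigraph on $\{1,\dots,N\}$ with adjacency matrix $M$, where a loop contributes 2. A {\bf subgraph} is a symmetric integer matrix $G$ with even diagonal and $0\le G\le M$. Its degrees are $\deg_G(i)=\sum_jG(i,j)$. It is {\bf shifted} if
\[
G(i,j)>0,\quad i'\le i,\quad j'\le j,\quad (i',j')\ne(i,j)
\quad\Longrightarrow\quad G(i',j')=M(i',j').
\]
The shifted subgraphs form a distributive lattice under entrywise minimum and maximum. For any symmetric real matrix $G$, put
\[
d^G(t)=d^0(t)+\sum_{i>t}\deg_G(i)-\sum_{i\le t}\deg_G(i).
\]

\subsection{Structure theorem}

Call an integral vector $r=(r(0),\dots,r(N))$ {\bf admissible} if $r\equiv d^0\pmod2$ and
\[
r(a)+r(b)\ge\Gamma(a,b)\qquad(0\le a,b\le N).
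\]
A pair or interval with ends $a,b$ is {\bf tight} for $r$ if equality holds. Each $d_x$ with $x\in J$ is admissible.

\begin{theorem}\label{main}
The following conditions on a vector $r$ are equivalent.

\smallskip\noindent
{\rm(A)} $r=d_x$ for a fair element $x$ of $J$.

\noindent
{\rm(B)} $r$ is a componentwise minimal admissible vector.

\noindent
{\rm(C)} $r=d^G$ for a shifted subgraph $G$ of the level graph.

\smallskip\noindent
The subgraph $G$ is determined by $r$, and $c_x=c^0+\deg_G$.
\end{theorem}

Admissible vectors are non-negative, so each lies above a minimal one. Theorem \ref{main} therefore has the following consequence.

\begin{theorem}\label{helly}
Let $r\equiv d^0\pmod 2$. There is an $x\in J$ with $\|x-v_t\|_1\le r(t)$ for all $t$ if and only if $r(a)+r(b)\ge\Gamma(a,b)$ for all $a,b$. In particular, balls of arbitrary radii around $v_0,\dots,v_N$ have a common point in $J$ whenever every one or two of them do.
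\end{theorem}

For the last assertion, first round the radii down to the right parity.

\begin{remark}
Among sets of constant parity, only jump systems satisfy this criterion for all chains of centers and all sign changes. Indeed, let $\sigma$ be a step from $x$ toward $y$. Take the centers $x+\sigma$ and $y$, with radii $1$ and $\|x-y\|_1-2$. The points $x$ and $y$ verify the inequalities, and the conclusion is the jump system axiom.
\end{remark}

\subsection{Proof of the structure theorem}

Summing \eqref{Mdef} gives $\Gamma(a,b)=d^0(a)+d^0(b)-2\sum_{i\le a,\,j\le b}M(i,j)$. Hence every symmetric matrix $G$ satisfies
\begin{equation}\label{slack}
d^G(a)+d^G(b)-\Gamma(a,b)
=2\sum_{i\le a,\ j\le b}(M-G)(i,j)+2\sum_{i>a,\ j>b}G(i,j).
\end{equation}
A {\bf full chain} is a nested family $\CC$ of integer intervals in $[0,N]$ such that each of $0,\dots,N$ is an end of some member. One-point intervals are allowed. The largest member is $[0,N]$, consecutive members differ by at most one at each end, and the smallest member has length at most one.

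\begin{proposition}\label{chain}
A minimal admissible vector $r$ is tight on some full chain.
\end{proposition}
\begin{proof}
The slack $r(a)+r(b)-\Gamma(a,b)$ is even, and it is divisible by 4 when $a=b$. Since $r(t)$ cannot be lowered by 2, each $t$ is an end of a tight interval. Among all lists of $N+1$ tight intervals whose ends cover $0,\dots,N$, choose one with the largest sum of squared lengths.

Suppose that the list contains $[a,b]$ and $[a',b']$ with $a<a'$ and $b<b'$. From $M\ge0$ we get
\[
\Gamma(a,b')+\Gamma(a',b)\ge\Gamma(a,b)+\Gamma(a',b').
\]
So the pairs $\{a,b'\}$ and $\{a',b\}$ are tight too. Substituting them increases the sum of squared lengths by $2(a'-a)(b'-b)$, a contradiction.
\end{proof}

Fix a full chain $\CC$. Let $E$ contain the ordered pairs $(a,b)$ and $(b,a)$ for all $[a,b]\in\CC$. Call a matrix position $(i,j)$ {\bf low} if $i\le a$ and $j\le b$ for some $(a,b)\in E$. Call it {\bf high} if $i>a$ and $j>b$ for some $(a,b)\in E$. As $\CC$ is nested, no position is both. The remaining positions are {\bf free}.

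For $i\le j$, the position $(i,j)$ is free exactly when every member of $\CC$ either contains $[i-1,j]$ or is contained in $[i,j-1]$. Since $\CC$ is full, this happens in two ways:
\begin{itemize}
\item $i<j$, and $[i-1,j]\supset[i,j-1]$ are consecutive members of $\CC$;
\item $i=j$, and $[i-1,i]$ is the smallest member of $\CC$.
\end{itemize}
Consequently, distinct free edges $\{i,j\}$ have no common vertex, and
\begin{equation}\label{corners}
(i,j)\text{ free}\quad\Longrightarrow\quad(i-1,j),\ (i,j-1)\in E .
\end{equation}
A {\bf $\CC$-subgraph} is a subgraph that equals $M$ in the low positions and vanishes in the high positions. It is shifted by \eqref{corners}, and its vector $d^G$ is tight on $\CC$ by \eqref{slack}.

\begin{proposition}\label{coord}
An admissible vector $r$ that is tight on $\CC$ equals $d^G$ for a unique $\CC$-subgraph $G$. In each free position,
\begin{equation}\label{freeslack}
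\begin{aligned}
r(i)+r(j)-\Gamma(i,j)&=2(M-G)(i,j),\\
r(i-1)+r(j-1)-\Gamma(i-1,j-1)&=2G(i,j).
\end{aligned}
\end{equation}
\end{proposition}
\begin{proof}
Prescribe $G$ in the low and high positions. Each row has at most one free position. So there is a unique symmetric real choice of the free entries for which $e=r-d^G$ satisfies $e(i-1)=e(i)$ for every free $(i,j)$ with $i\le j$.

By \eqref{slack}, $e(a)+e(b)=0$ for $[a,b]\in\CC$. Two consecutive members either share an end or enclose a free position. Hence $e$ has the same value at all left ends. At the smallest member $[a,b]$ we also have $e(a)=e(b)$. Thus $e=0$.

Now \eqref{freeslack} follows from \eqref{slack}, because all other terms vanish by \eqref{corners}. The left-hand sides in \eqref{freeslack} are non-negative and even, and are divisible by 4 when $i=j$. Therefore $G$ is a subgraph.
\end{proof}

Let $J(\CC)$ be the set of $x\in J$ for which $d_x$ is tight on $\CC$. It is non-empty by Proposition \ref{nested}. Each $x\in J(\CC)$ has a $\CC$-subgraph $G_x$, and $c_x=c^0+\deg_{G_x}$ by \eqref{profile}. We next show that the free multiplicities can be prescribed independently. A cost vector is included for use in Section \ref{algo}.

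\begin{proposition}\label{cube}
Every $\CC$-subgraph equals $G_x$ for some $x\in J(\CC)$. For any $w\in\RR^S$, the function
\[
F(G)=\min\{\langle w,x\rangle:x\in J(\CC),\ G_x=G\}
\]
is separable convex in the multiplicities of the free edges.
\end{proposition}
\begin{proof}
Let $p=\{i,j\}$ be a free edge, and write $G\pm p$ for adding or deleting one copy of it. We claim that, whenever $F(G)$ and $F(H)$ are finite and $G(i,j)<H(i,j)$,
\begin{equation}\label{oneedge}
F(G+p)+F(H-p)\le F(G)+F(H).
\end{equation}
Choose $x$ attaining $F(G)$ and $y$ attaining $F(H)$ with $\|x-y\|_1$ minimum. Since $c_x(i)<c_y(i)$, some pair $(s,h)$ of level $i$ satisfies $x(s)<h\le y(s)$. Apply \eqref{exc} with $\sigma=\chi_s$.

The inequality $d_{x'}(t)+d_{y'}(t)\le d_x(t)+d_y(t)$ holds separately in each coordinate. Sum it over the two ends of a member of $\CC$. As $x$ and $y$ attain $\Gamma$ there, so do $x'$ and $y'$. Thus $x',y'\in J(\CC)$. Since $\CC$ is full, equality holds for every $t$ and in every coordinate. In particular, $G_{x'}+G_{y'}=G+H$.

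Equality in coordinate $s$ means that $x'(s)=y(s)$, or that no $v_t(s)$ lies strictly between $x(s)$ and $y(s)$. In both cases, one of the two steps from $x$ to $x'$ raises $c(i)$ by one. The other changes at most one entry of $c$, by one. But $c_{x'}-c_x$ is the degree vector of an integer combination of vertex-disjoint free edges. Therefore $G_{x'}=G$ or $G_{x'}=G+p$.

In the first case $G_{y'}=H$, and $x'+y'=x+y$ shows that $y'$ attains $F(H)$. This is impossible, because $y'$ is closer to $x$ than $y$ is. The second case gives \eqref{oneedge}.

Take $i\le j$. The family $\CC$ remains nested when either $[i,j]$ or $[i-1,j-1]$ is added. By Proposition \ref{nested} and \eqref{freeslack}, some $G_x$ therefore contains all copies of $p$, and some contains none. By \eqref{oneedge}, we can then raise or lower the multiplicity of $p$ in any attained subgraph, within its bounds, and obtain another attained subgraph. Hence all $\CC$-subgraphs are attained. Finally, \eqref{oneedge} shows that $F(G+p)-F(G)$ depends only on $G(i,j)$ and is non-decreasing in it.
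\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume (B). Propositions \ref{chain}--\ref{cube} give $r=d^G=d_x$ with $G$ shifted and $x\in J$. Since every $d_y$ is admissible, $x$ is fair. Thus (B) implies (A) and (C).

If $x$ is fair, take a minimal admissible vector below $d_x$. We have just shown that it equals some $d_y$, so it equals $d_x$. Thus (A) implies (B).

Let $G$ be shifted. Its degree sum is even, so $d^G$ is admissible by \eqref{slack}. Given $a$, let $b$ be the largest $j$ such that $G(i,j)>0$ for some $i>a$, or $0$ if there is none. Both sums in \eqref{slack} vanish for $(a,b)$. Hence every index lies in a tight pair, and (C) implies (B).

Each row of a shifted subgraph agrees with $M$ before its last non-zero entry, so it is determined by its sum. Hence $d^G$ determines $G$. The formula for $c_x$ follows from \eqref{profile}.
\end{proof}

\subsection{Decreasing minimality and increasing maximality}

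From now on we consider the symmetric case, unless other centers are named. Then $x^0$ minimizes $\widetilde x(S)$ on $J$. Define the slices
\[
J_k=\{x\in J:\widetilde x(S)=\widetilde{x^0}(S)+2k\}.
\]

\begin{theorem}\label{sym}
The formula $c_x=c^0+\deg_G$ gives a bijection between the fair types in $J_k$ and the shifted subgraphs with $k$ edges. If $J_k\ne\emptyset$, the following hold.

\smallskip\noindent
{\rm(1)} Let $\varphi$ be convex, and give the edge $\{i,j\}$ the weight
\[
\varphi(i)-\varphi(i-1)+\varphi(j)-\varphi(j-1).
\]
The minimum of $\sum_s\varphi(x(s))$ on $J_k$ is $\sum_s\varphi(x^0(s))$ plus the sum of the $k$ smallest edge weights of the level graph.

\noindent
{\rm(2)} Write edges as $\{i,j\}$ with $i\le j$. The dec-min type of $J_k$ is given by the first $k$ edges in the lexicographic order of $(j,i)$. The inc-max type is given by the first $k$ edges in the lexicographic order of $(i,j)$.

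\noindent
{\rm(3)} An element that is both dec-min and inc-max in $J_k$ is majorized by every element of $J_k$.
\end{theorem}
\begin{proof}
The bijection is Theorem \ref{main} together with $\widetilde x(S)=\sum_tc_x(t)$.

(1) We have $\sum_s\varphi(x(s))=n\varphi(0)+\sum_t(\varphi(t)-\varphi(t-1))c_x(t)$, and some fair element is a minimizer. The $k$ lightest edges, with ties broken by $i+j$, form a shifted subgraph.

(2) Apply (1) with increments $K^t$ and $-K^{-t}$, respectively, for large $K$.

(3) Let $G$ be an initial segment in both orders. If $p$ is used by $G$ and $q\ne p$ is not used with full multiplicity, then $p\le q$ in both coordinates. Another shifted subgraph with $k$ edges would use more copies of some such $q$ and fewer of some such $p$, which is impossible. So $J_k$ has only one fair type.
\end{proof}

\begin{example}\label{ex}
An M-convex set has a single slice. Its level graph has no edges, and we recover its unique fair type.

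The triangle has level edges $\{1,1\},\{1,2\},\{2,2\}$, and the three-edge star has $\{1,1\},\{1,2\},\{1,3\}$. The function $\Gamma$, and hence the level graph, is additive under direct products. For the disjoint union, a shifted subgraph with five edges omits either $\{1,3\}$ or $\{2,2\}$. These are the two types in \eqref{twotypes}.

Every multigraph on $\{1,\dots,N\}$ is a level graph: take the product of the sets $\{(i-1,j-1),(i,j)\}$ over its edges.
\end{example}

\begin{remark}
Other chains of centers describe other notions of fairness. For example, the vectors of supplies and receipts of the integral flows in a network with several sources and sinks form a constant-parity jump system. Let the centers rise first on the sources and then on the sinks. Theorem \ref{main} then lists all Pareto-optimal compromises between the two sides, for each flow value. At the maximum value only the whole level graph remains, so the two sides do not conflict. This is the integral form of an observation of Megiddo \cite{Meg}.
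\end{remark}

\section{Relation between discrete and continuous cases}\label{relation}

\subsection{Majorization by a prescribed vector}

Let $\mu^{+}_h$ and $\mu^{-}_h$ denote the sums of the $h$ largest and the $h$ smallest components of $\mu$.

\begin{theorem}\label{crit}
Let $\mu\in\ZZ^S$, with $\widetilde\mu(S)$ of the same parity as the sums in $J$. Consider the condition
\begin{equation}\label{parity}
\dist(J,t\one)\le\|\mu-t\one\|_1\quad\text{for each $t$ occurring at least twice in $\mu$.}
\end{equation}
The following are equivalent.

\smallskip\noindent
{\rm(A)} Some element of $J$ is majorized by $\mu$.

\noindent
{\rm(B)} Some element of $P$ is majorized by $\mu$, and \eqref{parity} holds.

\noindent
{\rm(C)} $\mu^-_{|Y|}-\mu^+_{|X|}\le\rho(Y,X)$ for all disjoint $X,Y\subseteq S$, and \eqref{parity} holds.
\end{theorem}
\begin{proof}
The implications (A)$\Rightarrow$(B)$\Rightarrow$(C) are immediate. Assume (C). After a translation, $J$ and $\mu$ lie in $[0,N]^S$. Define $d$ and $\Gamma$ at all integers, using the centers $t\one$. By Theorem \ref{helly}, it suffices to show that $d_\mu$ is admissible.

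For $a<b$, take $X,Y$ from Proposition \ref{fat}. By (C) and \eqref{weak},
\[
\dist(J,[a,b]^S)\le a|Y|-b|X|-\mu^-_{|Y|}+\mu^+_{|X|}\le\dist(\mu,[a,b]^S).
\]
Thus $\Gamma(a,b)\le d_\mu(a)+d_\mu(b)$ by \eqref{boxdist}.

For $a=b=t$, let $h$ be the multiplicity of $t$ in $\mu$. If $h\ge2$, use \eqref{parity}. Otherwise, the convexity of each $d_x$ gives
\[
2\dist(J,t\one)\le\Gamma(t-1,t+1)\le d_\mu(t-1)+d_\mu(t+1)=2d_\mu(t)+2h .
\]
Since $h\le1$ and $\dist(J,t\one)\equiv d_\mu(t)\pmod2$, we obtain $\dist(J,t\one)\le d_\mu(t)$.
\end{proof}

In particular, there is no integrality gap when the components of $\mu$ are distinct. For the subgraphs of a graph $H$ we have $\rho(Y,X)=\sum_{s\in Y}\deg_{H-X}(s)$, and $\dist(J,t\one)$ is the deficiency of the $t$-factor problem. So regular factors account for all the obstructions beyond the fractional ones.

\subsection{Level graph from the critical measure}

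For real $a,b\in[0,N]$, define
\[
\Gamma_{\RR}(a,b)=\min\{\|x-a\one\|_1+\|x-b\one\|_1:x\in P\}.
\]
The {\bf critical measure} $\nu$ on $(0,N]^2$ is given by
\begin{equation}\label{nu}
2\nu\bigl((a,a']\times(b,b']\bigr)
=\Gamma_{\RR}(a,b')+\Gamma_{\RR}(a',b)-\Gamma_{\RR}(a,b)-\Gamma_{\RR}(a',b').
\end{equation}

To see that this is a measure, let $J^{(q)}$ be the sum of $q$ copies of $J$, with associated $\Gamma^{(q)}$ and $M^{(q)}$. The sets $J^{(q)}/q$ converge to $P$ in Hausdorff distance, so $\Gamma^{(q)}(qa,qb)/q$ converges uniformly to $\Gamma_{\RR}(a,b)$. Proposition \ref{Mgraph} and continuity show that \eqref{nu} is non-negative. Moreover, the measures with mass $M^{(q)}(i,j)/q$ at $(i/q,j/q)$ converge weakly to $\nu$. Since $\Gamma_{\RR}$ is piecewise linear, $\nu$ is supported on finitely many segments.

Let $m^0$ be the minimum norm point of the face of $P$ that minimizes $\widetilde x(S)$. The element $x^0$ of $J^{(q)}$ minimizes the square-sum on the lowest slice, so after division by $q$ it tends to $m^0$. Minimize over $k$ in Theorem \ref{sym}(1) for $J^{(q)}$ and pass to the limit. For every continuously differentiable convex $\varphi$, this gives
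\[
\min_{x\in P}\sum_s\varphi(x(s))
=\sum_s\varphi(m^0(s))+\frac12\int\min\{0,\varphi'(a)+\varphi'(b)\}\,d\nu(a,b).
\]
Thus $\nu$ plays the role of the level graph in the continuous problem.

The next result is the two-dimensional counterpart of the rounding of critical values in \cite[Theorem 3.9]{FM}. Put
\[
\nu_{ij}=\nu\{(a,b):\lceil a\rceil=i,\ \lceil b\rceil=j\},\qquad
\varepsilon(t)=\dist(J,t\one)-\dist(P,t\one).
\]

\begin{theorem}\label{round}
We have $d^0(t)=\|m^0-t\one\|_1$ for $t=0,\dots,N$. For $i\le j$,
\[
M(i,j)=\begin{cases}
\nu_{ij}&(j\ge i+2),\\
\nu_{ij}+\varepsilon(i)&(j=i+1),\\
\nu_{ij}-\varepsilon(i-1)-\varepsilon(i)&(j=i).
\end{cases}
\]
\end{theorem}
\begin{proof}
By Proposition \ref{fat}, $\Gamma(a,b)=\Gamma_{\RR}(a,b)$ for distinct integers $a,b$. By definition, $\Gamma(t,t)=\Gamma_{\RR}(t,t)+2\varepsilon(t)$. Substituting in \eqref{Mdef} gives the formula for $M$. Next, $d^0(t)=\Gamma(0,t)-\Gamma(0,0)/2$. The limit of this identity for $J^{(q)}$ is $\|m^0-t\one\|_1=\Gamma_{\RR}(0,t)-\Gamma_{\RR}(0,0)/2$. The two agree because $\varepsilon(0)=0$.
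\end{proof}

\begin{example}
For the star of Example \ref{ex}, $\nu$ puts mass 3 uniformly on the segment from $(0,0)$ to $(1,3)$, and the same on its mirror image. Rounding up gives the level graph exactly. For the triangle, $\nu$ lies on the diagonal, with $\nu_{11}=\nu_{22}=3$. Here $\varepsilon(1)=1$, and the correction turns two half-loops into the edge $\{1,2\}$.
\end{example}

\subsection{Proximity results}

Within a slice, the discrete and continuous dec-min elements can be far apart. Take a star with $k$ edges together with $k$ disjoint edges, and add $k$ to the degree of every vertex except the center of the star. In the $k$-th slice, the continuous dec-min element gives every edge the value $1/2$, while the discrete one chooses the star. At the center they differ by $k/2$. For the square-sum without a sum constraint, however, the geometric results of \cite{FM} survive, with an exception at the zero components.

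We use Theorems 4.1 and 4.2 of \cite{FM} in the following form. The minimum norm point $m$ of an integral base-polyhedron is a convex combination of square-sum minimizers $z$ of its M-convex set, and each of these satisfies $\lfloor m\rfloor\le z\le\lceil m\rceil$. In this subsection $J$ may have negative components.

\begin{theorem}\label{prox}
The minimum norm point $m$ of $P$ is a convex combination of square-sum minimizers of $J$. Every such minimizer $z$ satisfies
\[
\lfloor m(s)\rfloor\le z(s)\le\lceil m(s)\rceil\quad\text{if }m(s)\ne0,
\qquad |z(s)|\le1\quad\text{if }m(s)=0 .
\]
\end{theorem}
\begin{proof}
After sign changes, $m\ge0$. Let $Z=\{s:m(s)=0\}$. Let $A$ be the set of minimizers of $\langle m,x\rangle$ on $J$, so that $m\in\conv A$. An exchange \eqref{exc} between elements of $A$ stays in $A$. So either both steps are in $Z$, or they are $\chi_s$ and $-\chi_u$ with $m(s)=m(u)>0$. Repeated exchanges show that $A=A_+\times A_0$. Here $A_+$ is an M-convex set on $S\setminus Z$, and $A_0$ is a constant-parity jump system on $Z$.

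The restriction of $m$ is the minimum norm point of $\conv A_+$, so the quoted theorems apply to it. Also $0\in\conv A_0$. By Proposition \ref{fat} and sign changes, each unit cube with vertex $0$ meets $A_0$. By Proposition \ref{nested}, it contains an element of $A_0$ of minimum $\ell_1$-norm. Having components in $\{0,\pm1\}$, that element also minimizes the square-sum on $A_0$. Every closed orthant contains such a point, so $0$ lies in their convex hull. Hence $m$ is a convex combination of square-sum minimizers $y$ of $A$ that obey the stated bounds.

We show that each such $y$ is optimal in $J$. Let $y+\sigma+\tau\in J\setminus A$, so that $\langle m,\sigma+\tau\rangle>0$. We may assume that $\sigma=\chi_s$ with $m(s)>0$. If $\tau$ is a positive step outside $Z$, the square-sum increases. Otherwise $\tau=\pm\chi_u$ with $m(u)<m(s)$. Then $|y(u)|\le y(s)+1$, and the square-sum changes by at least $2y(s)+2-2|y(u)|\ge0$. Proposition \ref{local} proves optimality, and with it the first assertion. The same case analysis shows that $y$ minimizes $\widetilde x(X)$ on $J$ for every set $X=\{s:m(s)\ge\theta\}$ with $\theta>0$.

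Now let $z$ be any minimizer. For integers $\xi$ we have $\xi^2=|\xi|+2\sum_{t\ge1}\max\{0,|\xi|-t\}$. By Proposition \ref{nested}, both $y$ and $z$ are therefore nearest to every cube $T=[-t,t]^S$. Fix an integer $t\ge1$, and let $X$ be either $\{s:m(s)\ge t\}$ or $\{s:m(s)>t\}$. Then
\[
\dist(z,T)=\dist(y,T)=\widetilde y(X)-t|X|\le\widetilde z(X)-t|X|\le\dist(z,T).
\]
Equality forces $z\ge t$ on $X$ and $|z|\le t$ outside $X$.

This gives all the bounds, except that it allows $z(s)=-1$ when $0<m(s)<1$. In that case choose $y$ as above with $y(s)=1$, and apply \eqref{exc} to $y$, $z$ and $\sigma=-\chi_s$. If $\tau\ne\sigma$, the total square-sum of the two points decreases. If $\tau=\sigma$, then $y-2\chi_s\in J$, contrary to $y\in A$. Both cases are impossible.
\end{proof}

The set $J=\{-1,1\}$ shows that the exception at zero is needed.

\section{Algorithms}\label{algo}

Let $J\subseteq[0,N]^S$ be given by a membership oracle and one element. Shioura and Tanaka \cite{ST} showed that a separable convex function can be minimized on such a set in time polynomial in $n$ and $\log N$. We can therefore evaluate $\Gamma$, and with it $c^0(t)$ and the sum of $M$ over any rectangle.

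\subsection{Majorization constraints and cheapest fair elements}

\begin{theorem}\label{alg}
Let $\mu\in[0,N]^S$ and $w$ be integral vectors. The following can be done in time polynomial in $n$, $\log N$ and the size of $w$.

\smallskip\noindent
{\rm(1)} Find an element of $J$ majorized by $\mu$, or decide that none exists.

\noindent
{\rm(2)} If $\mu$ has a fair type of $J$, find an element of that type minimizing $\langle w,x\rangle$.

\noindent
{\rm(3)} Find a minimum cost dec-min or inc-max element of a given non-empty slice.
\end{theorem}
\begin{proof}
(1) Use only the centers $t\one$ for which $t$ is $0$, $N$ or a component of $\mu$. Between consecutive such values $d_\mu$ is linear and $d_x$ is convex. So $x\preceq\mu$ is equivalent to $d_x\le d_\mu$ at these at most $n+2$ centers. After a parity check, Theorem \ref{helly} decides existence with $O(n^2)$ evaluations of $\Gamma$.

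The test also applies to the intersection of $J$ with a box. An element of that intersection, if there is one, is found by minimizing the distance to the box. Repeatedly halving the range of a coordinate produces a solution after $O(n\log(N+1))$ tests.

(2) Keep the same centers. Now $d_\mu$ is minimal admissible, and the elements with $d_x=d_\mu$ are exactly those of the required type. The uncrossing in Proposition \ref{chain} finds a tight full chain $\CC$ in $O(n^3)$ substitutions. Formula \eqref{freeslack} gives the required multiplicity $g_p$ of each free edge $p$.

By \eqref{profile}, the multiplicity of $p=\{i,j\}$ in $G_x$ is an affine function $\gamma_p(x)$ of $d_x(i-1)$ and $d_x(i)$. Consider
\[
f_\lambda(x)=K\sum_{[a,b]\in\CC}\bigl(d_x(a)+d_x(b)\bigr)+\langle w,x\rangle-\sum_p\lambda_p\gamma_p(x).
\]
Every $d_x(t)$ occurs in the first sum. So, for a sufficiently large $K$ of polynomial size, $f_\lambda$ is separable convex and its minimizers lie in $J(\CC)$.

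By Proposition \ref{cube}, the optimal multiplicities of $p$ depend only on $\lambda_p$, and monotonically so. The increments of $F$ are integers of absolute value at most $nN\|w\|_\infty$. Binary search over $\ZZ+\frac12$, where there are no ties, thus finds an integer $\lambda_p$ for which $g_p$ is optimal. For these multipliers, the minimizers of $f_\lambda$ form a constant-parity jump system with a membership oracle. Its elements of the required type are exactly the cheapest such elements of $J$. Apply (1) to it.

(3) The number of edges in an initial segment of either order in Theorem \ref{sym}(2) is computed from a bounded number of rectangle sums of $M$. The same holds for each degree of such a segment. Binary search locates the $k$-th edge. Since $c_x(t)$ is non-increasing in $t$, another $n$ binary searches give the type. Now apply (2).
\end{proof}

\begin{remark}
For an explicit graph, problem (1) can also be reduced to a factor problem through the Gale--Ryser theorem. In the oracle model, constant parity is essential. Delete from $\{0,1\}^S$ all vectors of sum $\lfloor n/2\rfloor$, except possibly one. The result is a jump system, and deciding whether such a vector remains is an instance of (1) that needs exponentially many queries.
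\end{remark}

\subsection{Ordered objectives}

The structure theorem also handles objectives that are not separable. For rational $\omega_1\ge\dots\ge\omega_n$, let $\Omega(x)=\sum_h\omega_hx_{[h]}$, where $x_{[h]}$ is the $h$-th largest component. This includes all ordered norms. The choice $\omega_h=n+1-2h$ gives the sum of the pairwise absolute differences, which on a slice is the Gini index up to a constant factor.

\begin{theorem}
The function $\Omega$ can be minimized on any slice in time polynomial in $n$, $N$ and the size of $\omega$. In particular, a $k$-edge subgraph of a graph whose degree sequence minimizes $\Omega$ can be found in polynomial time.
\end{theorem}
\begin{proof}
As $\Omega$ is symmetric and convex, it has a fair minimizer. Furthermore,
\[
\Omega(x)=\sum_{t=1}^N\bigl(\omega_1+\dots+\omega_{c_x(t)}\bigr).
\]
So we minimize a sum of functions of the individual degrees, over all full chains $\CC$ and all $\CC$-subgraphs with degree sum $2k$.

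Build the chain inward from $[0,N]$. At $[a,b]$ with $a<b$, the options are as follows.
\begin{itemize}
\item Move to $[a+1,b]$. This fixes $\deg(a+1)=\sum_{j\le b}M(a+1,j)$.
\item Move to $[a,b-1]$. This fixes $\deg(b)=\sum_{i\le a}M(i,b)$.
\item Make $(a+1,b)$ free, and choose an entry $0\le g\le M(a+1,b)$. This fixes $\deg(a+1)=g+\sum_{j<b}M(a+1,j)$ and $\deg(b)=g+\sum_{i\le a}M(i,b)$. If $b=a+1$, then $g$ must be even and the chain ends. Otherwise move to $[a+1,b-1]$.
\end{itemize}
The chain also ends at a one-point interval. Each degree is fixed exactly once, and all degrees are at most $n$. Thus we have a shortest path problem in an acyclic graph, whose $O(nN^3)$ nodes record $a$, $b$ and the degree sum so far. It yields an optimal fair type, and Theorem \ref{alg}(1) finds an element of that type.
\end{proof}

\end{document}
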